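# Optimal Degree Dependence in Orthogonal Learning of Heterogeneous Causal Effects on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal learning estimates direct and edge-level spillover effects from one network, using black-box estimates of the outcome mean and propensity score. Wu and Yuan bound its squared error by a term of order $n^{-1/2}$ plus $k^2r^4$, where $k$ is the largest neighborhood size and $r$ is the nuisance error. We improve both terms. After correcting an overlap condition, we show that their estimator attains the fast rate $n^{-1}$, up to a logarithm, with remainder $kr^4$ when outgoing influence is bounded. Its factor $k$ is unavoidable on every regular network. We then propose an estimator that uses non-adjacent pairs as controls. Under additional second-moment conditions, its remainder is $(\sqrt k+t)r^4$, where $t$ is the largest overlap of two neighborhoods. With conditionally independent treatments and errors, matching lower bounds give the minimax rate $V/n+\sqrt k\,r^4$ on every regular network with $t\lesssim\sqrt k$, for models of entropy $V$ and small $r$.

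## 1 Introduction

Under network interference, an outcome responds to the treatments of several units. Wu and Yuan [1] estimate these responses by regressing residualized outcomes on residualized treatments through an attention model.

Two difficulties determine the accuracy of such a procedure. *First*, dependence reduces the effective sample size. *Second*, propensity errors accumulate over a neighborhood, so a second-order bias can still grow with the degree.

**Running example: campaign advertising.** Suppose that fitted models underpredict both turnout and ad exposure in one region. A voter's residual turnout then correlates with the residual exposure of friends, which resembles a spillover. It also correlates with the residual exposure of strangers in that region, who have no causal influence. Non-adjacent pairs can therefore reveal part of the bias.

Earlier theory comes from two sources. For independent data, orthogonal learners have fast rates and second-order remainders [2, 3], and product remainders are known to be unavoidable for average effects [4, 5]. For networks, there are oracle inequalities for regression [6] and localized causal contrasts [7], as well as minimax results for randomized experiments [8, 9]. To our knowledge, none of these determines how a network amplifies nuisance error.

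We make two contributions. *First*, we improve Theorem 2 of [1], both for its own estimator and through a new one. *Second*, we prove matching lower bounds. The table uses the notation of Sections 2 and 4 and suppresses constants and logarithmic factors in $V$.

| Result | Sampling term | Nuisance term |
|---|---|---|
| Theorem 2 of [1] | $\delta^{-1}d_K\sqrt{V/n}$ | $k^2r^4$ |
| Theorem 2 below, same estimator | $D(V+\log\delta^{-1})/n$ | $k^{3/2}r^4$, or $kr^4$ with bounded column sums |
| Theorem 3, new estimator, with Assumption 4 | $\Delta^2(V+\log\delta^{-1})/n$ | $(\sqrt k+t)r^4$ |

Here $D\le(1+d_K)^2$. The parameter $\Delta$ is at most $2D$, and at most $2$ for independent treatments and errors.

## 2 Problem setup

All probabilities are conditional on the covariates $X$ and the undirected network $A$.

**Neighborhood notation.** Let $N_i$ consist of $i$ and its neighbors. Fix the adjustment radius $K\ge1$, and let $d_K$ be the largest number of other units within distance $K$ of a unit. Put

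$$k=\max_i|N_i|,\qquad t=\max\Big\{1,\max_{i\ne j}|N_i\cap N_j|\Big\},\qquad \kappa=\sqrt k+t,$$

$$D=\max_i|\{j:\operatorname{dist}(i,j)\le2K\}|.$$

A network without four-cycles has $t\le3$.

**Target estimands.** Let $I$ be a set of $n$ evaluation units, and let $J=\bigcup_{i\in I}N_i$. The additive model of [1] for outcomes $Y\in\mathbb R^I$ and treatments $T\in\{0,1\}^J$ is

$$Y=m+\Gamma^\star R+\epsilon,\qquad R=T-e,\qquad \mathbb E[\epsilon_i\mid T_{N_i}]=0,\tag{1}$$

where $m=\mathbb EY$, $e=\mathbb ET$, and $\Gamma^\star_{ij}=0$ unless $j\in N_i$. Diagonal entries are direct effects and off-diagonal entries are spillovers. As in [1], the loss is

$$\mathcal E(\Gamma)=n^{-1}\|\Gamma-\Gamma^\star\|_F^2 .$$

**Nuisance errors.** The estimates $\hat m\in\mathbb R^I$ and $\hat e\in[0,1]^J$ come from data independent of $(Y,T)$, such as a separated fold, and are treated as fixed. Write $b=e-\hat e$ and $\hat R=T-\hat e=R+b$, and define

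$$r_m^4=\frac1n\|m-\hat m\|_4^4,\qquad r_e^4=\frac1n\|b\|_4^4,\qquad \bar r_e^4=\frac1{nk}\sum_{i\in I}\sum_{j\in N_i}b_j^4,\qquad r=\max(r_m,r_e).$$

We always have $\bar r_e\le r_e$. On a full network without isolated units, $\bar r_e^4$ is also at most twice the edge average of $b_j^4$, which is the quantity controlled in [1].

**Assumption 1 (Local dependence).** If two sets of units $S,S'$ are at distance greater than $2K$, then $(Y_i,T_{N_i})_{i\in S}$ and $(Y_i,T_{N_i})_{i\in S'}$ are independent.

**Assumption 2 (Boundedness and complexity).** There are $B,V\ge1$ with the following properties.

- For all $i$, $|\epsilon_i|\le B$ and $|m_i-\hat m_i|\le B$.
- $\Gamma^\star$ belongs to a known class $\mathcal G$ of matrices supported on $\{(i,j):j\in N_i\}$, with absolute row sums at most $B$.
- $\mathcal G$ contains a $B/n$-net $\mathcal G_0$ for the maximum absolute row-sum norm, with $|\mathcal G_0|\le e^V$.

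These are the dependence and boundedness conditions of [1] and its appendix, read conditionally on $X$. The attention model of [1] is

$$\Gamma_{ii}=\tilde W(X_i),\qquad \Gamma_{ij}=\frac{e^{\beta|W(X_i,X_j)|}\,W(X_i,X_j)}{\sum_{l\in N_i\setminus\{i\}}e^{\beta|W(X_i,X_l)|}},\qquad|\beta|\le\bar\beta .\tag{2}$$

Suppose $W,\tilde W$ are ReLU networks on the unit cube, bounded by $B/2$, with width $\mathcal W$, depth $\mathcal L$ and weights bounded by $\Lambda\ge1$. Appendix B.3 shows that one may take

$$V\le C\,\mathcal W^2\mathcal L\log\{nB(2+\bar\beta)(\mathcal W+1)^{\mathcal L}\Lambda^{\mathcal L}\}.\tag{3}$$

## 3 Identification under correlated treatments

Theorem 2 of [1] assumes that pairwise treatment correlations are bounded away from $\pm1$. This is not enough.

**Proposition 1.** *For every $n$ divisible by four, there are two instances of (1)–(2) on one network with the following properties. Assumptions 1 and 2 hold with $k=D=4$, the nuisances are known, every local treatment pattern has positive probability, and all pairwise treatment correlations have magnitude at most $1/3$. Nevertheless, every estimator has $\mathcal E\ge4/9$ with probability at least $1/3$ in one of the two instances.*

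The proof in [1] uses the correlation condition only to assert a lower eigenvalue bound. We assume that bound directly.

**Assumption 3 (Overlap).** For some $\lambda>0$ and all $i\in I$, $\operatorname{Cov}(T_{N_i})\succeq\lambda\,\mathrm{Id}$.

Row $i$ of $\Gamma^\star$ is then identified as $\operatorname{Cov}(Y_i,T_{N_i})\operatorname{Cov}(T_{N_i})^{-1}$.

## 4 Orthogonal estimation with clipped instruments

### 4.1 Pairwise moment formulation

The estimator of [1] is the network R-learner

$$\hat\Gamma\in\arg\min_{\Gamma\in\mathcal G}\|Y-\hat m-\Gamma\hat R\|_2^2 .$$

It prefers $\Gamma'$ to $\Gamma$ when the statistic

$$S(\Gamma,\Gamma')=\big\langle Y-\hat m-\tfrac12(\Gamma+\Gamma')\hat R,\ Q\hat R\big\rangle\tag{4}$$

is nonnegative, where $Q=\Gamma'-\Gamma$. The nuisance bias of (4) is a bilinear form $a^\top Qb$ in two error vectors controlled in $\ell_4$. We replace $Q$ by a nearby matrix on which such forms are smaller. The new matrix may have entries on non-edges.

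### 4.2 Construction of the instrument

Let $H$ be supported on $\{(i,j):j\in N_i\}$, with absolute row and column sums at most one. Let $\rho_i$ and $\gamma_j$ be the Euclidean norms of its rows and columns, and set $L=2B/\lambda$.

*Splitting.* Give each nonzero entry $(i,j)$ one of four types:

1. $\rho_i\ge\sqrt t\,\gamma_j$;
2. $\gamma_j\le\rho_i<\sqrt t\,\gamma_j$;
3. $\rho_i<\gamma_j<\sqrt t\,\rho_i$;
4. $\rho_i<\gamma_j$ and $\gamma_j\ge\sqrt t\,\rho_i$.

Also give it the level $\ell\ge0$ for which $2^{-\ell-1}<s_{ij}\le2^{-\ell}$, where

$$s_{ij}=\min\big\{1,\ \max\big(\rho_i,\gamma_j,\sqrt t\min(\rho_i,\gamma_j)\big)\big\}.$$

*Clipping.* For each type and level, form the matrix containing only those entries. Replace each of its singular values $\sigma$ by $\min(\sigma,L2^{-\ell})$. Let $\mathsf Q(H)$ be the sum of the resulting matrices. Then $\mathsf Q(-H)=-\mathsf Q(H)$.

*Selection.* For $\Gamma,\Gamma'\in\mathcal G_0$, use $Q=2B\,\mathsf Q((\Gamma'-\Gamma)/(2B))$ in (4). Say that $\Gamma'$ *beats* $\Gamma$ if $S(\Gamma,\Gamma')\ge0$. The clipped estimator $\tilde\Gamma$ minimizes over $\mathcal G_0$ the quantity

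$$\operatorname{rad}(\Gamma)=\max\{\|\Gamma'-\Gamma\|_F:\ \Gamma'\in\mathcal G_0\text{ beats }\Gamma\}.$$

The procedure does not need to know the nuisance errors.

### 4.3 Theoretical analysis

For $\delta\in(0,1)$, put $x=V+\log(3/\delta)$.

**Theorem 2 (R-learner).** *Under Assumptions 1–3, with probability at least $1-\delta$,*

$$\mathcal E(\hat\Gamma)\le\frac{560B^2Dx}{\lambda n}+\frac{16k}{\lambda^2}\,\bar r_e^2\big(r_m+Bk^{1/4}\bar r_e\big)^2 .$$

*If the absolute column sums of $\Gamma^\star$ are at most $B$, the last term may be replaced by $16\lambda^{-2}k\,r_e^2(r_m+Br_e)^2$.*

Up to constants and a logarithm, the first term is at most the square of the sampling term in [1], and $1/\delta$ becomes $\log(1/\delta)$. The remainder has a smaller degree factor and vanishes when the propensity score is known. Appendix D also covers cross-fitting.

A different estimator is needed to go below the factor $k$, as Proposition 5 will show. Because ours uses non-adjacent pairs, it requires a further assumption.

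**Assumption 4 (Non-local moments and outgoing influence).** We have $\|\operatorname{Cov}(T)\|_{\rm op}\le B$ and $\mathbb E[\epsilon_iR_j]=0$ for all $i,j$. Matrices in $\mathcal G$ have absolute column sums at most $B$.

The two moment conditions hold if treatments are independent and $\mathbb E[\epsilon\mid T]=0$. In model (2), column sums are bounded when the temperature is bounded and adjacent units have comparable degrees.

A *dependency graph* for a family of variables is a graph in which any two disjoint sets with no edge between them are independent. Let $\Delta$ bound the closed neighborhood sizes in some dependency graph for the coordinates of $(\epsilon,R)$. Assumption 1 permits $\Delta\le2D$. If the pairs $(\epsilon_i,T_i)$ are independent across units, then $\Delta\le2$ on any network.

**Theorem 3 (Clipped estimator).** *Under Assumptions 1–4, with probability at least $1-\delta$,*

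$$\mathcal E(\tilde\Gamma)\le C\left\{\frac{\Delta^2x}{n}+\kappa\,r^2r_e^2+\Big(\frac{\Delta x}{n}\Big)^{2/3}(\kappa r^4)^{1/3}\right\}\le 2C\left\{\frac{\Delta^2x}{n}+(\sqrt k+t)\,r^4\right\},$$

*where $C$ depends only on $B$ and $\lambda$.*

Thus the factor $k^2$ of [1] becomes $\sqrt k$ whenever two neighborhoods share $O(\sqrt k)$ units. In the independent case, the sampling term has no degree factor.

## 5 Minimax lower bounds

In this section the network is regular, $k\ge2$, and $I=J$ contains all units. An estimator is any function of $(A,X,T,Y,\hat m,\hat e)$. As in [4, 5], the nuisances are subject to error bounds but no structural restrictions.

**Theorem 4.** *Suppose the units can be partitioned into groups of size $g$, each of network diameter at most $2K$, and also into cliques of size $q$. The values $g=1$ and $q=1$ are always allowed. Let $V$ be an integer with $3\le V\le n/g$, and let*

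$$0<\varepsilon_m,\varepsilon_e\le k^{-5/8}(\log2n)^{-1/2}.$$

*There are covariates, nuisance estimates, and a class of at most $e^V$ matrices of the form (2) such that the following holds. For every estimator, some law satisfying Assumptions 1–4 with $B=2$, $\lambda=1/10$, $\Delta\le2g$, $r_m\le\varepsilon_m$ and $r_e\le\varepsilon_e$ has*

$$\Pr\left\{\mathcal E\ge c\Big(\frac{gV}{n}+(\sqrt k+q)\,\varepsilon_m^2\varepsilon_e^2\Big)\right\}\ge\frac18 .$$

*The constant $c>0$ is absolute.*

Within this range of parameters, there are two consequences.

**Independent treatments and errors.** Take $g=1$ and $\varepsilon_m=\varepsilon_e=r$. Consider any regular network that has $t\lesssim\sqrt k$, or that can be partitioned into cliques of a common size $q\asymp t$. By Theorems 3 and 4, its minimax rate for models of entropy $V$ is

$$\frac Vn+(\sqrt k+t)\,r^4 .$$

The oracle rate is therefore attainable exactly when $r\lesssim\{V/(n\kappa)\}^{1/4}$.

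**Local dependence.** Take disjoint copies of the graph on $\{1,\dots,q\}^{2K}$ in which words are adjacent when they differ in one coordinate. Here $g=D=q^{2K}$ and $k=2K(q-1)+1$. For fixed $K$ and $r_e\le r_m$, both terms in the second form of Theorem 2 are minimax optimal on these networks.

**Proposition 5.** *On every regular network, and for $4/n\le r^2\le1/(4k)$, there is a one-parameter instance of (2) satisfying Assumptions 1–4 with $\Delta=1$ and $r_m=r_e=r$, in which $\mathcal E(\hat\Gamma)\ge kr^4/16$ with probability at least $1/2$.*

Hence, when $t\lesssim\sqrt k$, the R-learner's nuisance term is suboptimal by a factor of order $\sqrt k$.

## 6 Conclusion

The cost of nuisance estimation under interference depends on how neighborhoods overlap. Its optimal factor is $\sqrt k$ on regular networks with small overlaps and $k$ on unions of cliques. One estimator attains both.

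The clipped estimator searches a net of exponential size, so its guarantee is statistical rather than computational. We do not claim that the factor $\Delta^2$ in Theorem 3 is optimal for growing $\Delta$, or that $k^{3/2}$ is optimal without a column-sum bound.

## Appendix A. Related Work

The model, loss and network R-learner come from [1]. Chen et al. [6] obtain fast rates for graph regression by coloring, without causal nuisances. Lu et al. [7] obtain a product remainder for localized contrasts under sup-norm nuisance bounds.

Spectral adjustment has several precedents. Leading eigenvectors are removed to reduce the variance of average-effect estimators in [10, 11], and to address sampling variation and shock endogeneity in [13]. Borusyak et al. [12] optimize designs and instruments for worst-case variance. Our construction controls worst-case nuisance bias for a heterogeneous effect matrix and needs no low-rank structure.

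The proofs borrow fractional covers from [14], decoupling and Gaussian comparison from [15], and selection by pairwise tests from [16]. Truncation controlled by a fourth moment appears in [17], and fourth-moment bounds for four-cycle-free matrices appear in [18]. The prior in Appendix G.2 is the classical Hubbard–Stratonovich representation of the Curie–Weiss model.

## Appendix B. Technical Preliminaries

### B.1 Sums

Write $\psi(Z)=\log\mathbb Ee^Z$. By Hölder's inequality, $\psi$ is convex in the random variable $Z$.

**Lemma 6.** *Let bounded variables $Z_u$ have a dependency graph with closed neighborhood sizes $n_u\le\Delta$. Then*

$$\psi\Big(\sum_uZ_u\Big)\le\sum_u\frac{\psi(n_uZ_u)}{n_u}\le\sum_u\frac{\psi(\Delta Z_u)}{\Delta}.$$

*Proof.* Order the vertices uniformly at random. Let $U$ contain those that come first in their closed neighborhood. Then $U$ spans no edge and $\Pr(u\in U)=1/n_u$, so $\sum_uZ_u=\mathbb E_U\sum_{u\in U}n_uZ_u$. Convexity and independence within $U$ give the first inequality. The second holds because $\psi(sZ)/s$ is nondecreasing in $s>0$. ∎

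In particular, if the $\xi_u$ are centered, $|\xi_u|\le1$, and they have such a graph, Hoeffding's lemma gives

$$\psi(\langle w,\xi\rangle)\le\tfrac12\sum_un_uw_u^2,\qquad\Pr\{\langle w,\xi\rangle>\sqrt{2\Delta x}\,\|w\|_2\}\le e^{-x}.\tag{5}$$

### B.2 Quadratic forms

**Lemma 7.** *For such $\xi$ and any matrix $M$, with probability at least $1-2e^{-x}$,*

$$\xi^\top M\xi-\mathbb E\,\xi^\top M\xi\le C\big(\Delta\sqrt x\,\|M\|_F+\Delta^2x\,\|M\|_{\rm op}\big).$$

*Proof.* Call $(u,v)$ near if $u,v$ are equal or adjacent, and far otherwise.

For near pairs, the variables $(\xi_u\xi_v-\mathbb E\xi_u\xi_v)/2$ are bounded by one. Join two pairs when an element of one equals or neighbors an element of the other. This is a dependency graph with closed neighborhoods of size at most $4\Delta^2$. By (5), the centered near sum is at most $C\Delta\sqrt x\|M\|_F$, except with probability $e^{-x}$.

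Let $F$ be the far sum, which has mean zero. Include each vertex in $U$ independently with probability $p=1/(2\Delta)$. Include $v$ in $U'$ if its closed neighborhood misses $U$ and an independent coin with success probability $(1-p)^{\Delta-n_v}$ succeeds. The event $\{u\in U,v\in U'\}$ is impossible for near pairs. For far pairs it has probability $\pi=p(1-p)^\Delta\ge1/(4\Delta)$. Hence

$$F=\pi^{-1}\mathbb E_{U,U'}\big[\xi_U^\top M_{UU'}\xi_{U'}\big].$$

Fix $U,U'$, so that $\xi_U$ and $\xi_{U'}$ are independent. Let $n_u^U$ be the closed neighborhood size of $u$ within $U$, and put $\tilde M=\operatorname{diag}\big((\Delta n_u^U)^{1/2}\big)M_{UU'}$. Apply (5) to $\xi_U$, linearize the resulting square with a standard Gaussian vector $\eta$, and apply (5) to $\xi_{U'}$. This gives

$$\mathbb Ee^{\theta\xi_U^\top M_{UU'}\xi_{U'}}\le\mathbb Ee^{\theta^2\|\tilde M^\top\eta\|_2^2/2}\le e^{\theta^2\|\tilde M\|_F^2}\qquad\text{if }\theta^2\|\tilde M\|_{\rm op}^2\le\tfrac12 .$$

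Now $\|\tilde M\|_{\rm op}\le\Delta\|M\|_{\rm op}$ and $\mathbb E\|\tilde M\|_F^2\le\Delta p(1+p\Delta)\|M\|_F^2\le\|M\|_F^2$. By convexity of $\psi$,

$$\psi(sF)\le16\Delta^2s^2\|M\|_F^2\qquad\text{for }0\le s\le(8\Delta^2\|M\|_{\rm op})^{-1}.$$

Chernoff's bound completes the proof. ∎

### B.3 Entropy of the attention class

Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Two matrices of the form (2) therefore differ in each row, in $\ell_1$, by at most

$$\|\tilde W-\tilde W'\|_\infty+(1+2\bar\beta B)\|W-W'\|_\infty+2B^2|\beta-\beta'|.$$

By [19], the ReLU class has sup-norm log covering number at most $C\mathcal W^2\mathcal L\log\{(\mathcal W+1)^{\mathcal L}\Lambda^{\mathcal L}/\eta\}$ at radius $\eta\in(0,1/2)$. Take the product of two such covers and a grid for $\beta$. Moving the centers into the bounded subclasses at most doubles the radii. This proves (3).

## Appendix C. Proof of the Identification Result (Proposition 1)

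Take $n/4$ disjoint four-cliques, treated independently. In each clique, with probability $1-n^{-2}$ treat a uniformly chosen pair, and otherwise use four fair coins. Then $e_j=1/2$, every pattern is possible, and correlations within a clique equal $-(1-n^{-2})/3$.

Let $m=0$, $\epsilon=0$ and $\Gamma^\pm=\pm(A+\mathrm{Id})/3$. These matrices arise from (2) with $W=\pm1$ and $\tilde W=\pm1/3$.

With probability at least $1-1/(4n)$, every clique has two treated units, and then $Y=0$ under both signs. The two laws thus have total variation distance at most $1/(4n)$. Any estimate has loss at least $\|\Gamma^+\|_F^2/n=4/9$ for one of the signs. The two failure probabilities therefore sum to at least $1-1/(4n)$. ∎

## Appendix D. Proof of the Fast Rate (Theorem 2)

Put $a=m-\hat m-\Gamma^\star b$. For $\Gamma\in\mathcal G$, let $H=\Gamma-\Gamma^\star$ and $u_i=(H\hat R)_i$. The excess squared loss at unit $i$ is

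$$\ell_i=u_i^2-2(\epsilon_i+a_i)u_i .$$

Since $|u_i|\le2B$ and $|\epsilon_i+a_i|\le3B$, we have $|\ell_i|\le8B|u_i|\le16B^2$. By (1) and Assumption 3,

$$\mathbb E\ell_i=\mathbb Eu_i^2-2a_i(Hb)_i,\qquad\mathbb Eu_i^2\ge\lambda\|H_{i\cdot}\|_2^2 .$$

Take $s=1/(128B^2)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$\psi\big(s(\mathbb E\ell_i-\ell_i)\big)\le s^2\mathbb E\ell_i^2\le\tfrac s2\mathbb Eu_i^2 .$$

By Assumption 1, the $\ell_i$ have a dependency graph with closed neighborhoods of size at most $D$. Apply Lemma 6 to $s(\mathbb E\ell_i-\ell_i)/D$, then Markov's inequality and a union bound. With probability at least $1-\delta$, every $\Gamma\in\mathcal G_0$ satisfies

$$\sum_i\ell_i\ge\tfrac12\sum_i\mathbb Eu_i^2-2a^\top Hb-128B^2Dx .$$

Also $2|a_i(Hb)_i|\le\frac\lambda4\|H_{i\cdot}\|_2^2+\frac4\lambda a_i^2\|b_{N_i}\|_2^2$. Passing to a nearest net point changes $\sum_i\ell_i$ by at most $10B^2$ and $\|H\|_F^2$ by at most $4B^2$. Since $\lambda\le1/4$, every $\Gamma\in\mathcal G$ satisfies

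$$\sum_i\ell_i\ge\frac\lambda4\|H\|_F^2-\frac4\lambda\sum_ia_i^2\|b_{N_i}\|_2^2-140B^2Dx .\tag{6}$$

At $\hat\Gamma$ the left side is nonpositive. Two applications of Cauchy–Schwarz give

$$\frac1n\sum_ia_i^2\|b_{N_i}\|_2^2\le k\,\bar r_e^2\,n^{-1/2}\|a\|_4^2 .$$

Finally, Jensen's inequality gives $(\Gamma^\star b)_i^4\le B^3\sum_j|\Gamma^\star_{ij}|b_j^4$. Thus $n^{-1/4}\|a\|_4\le r_m+Bk^{1/4}\bar r_e$. Under the column-sum bound, it also gives $n^{-1/4}\|a\|_4\le r_m+Br_e$. Substitution in (6) proves both claims. ∎

**Cross-fitting.** Suppose each of two independent folds uses nuisances fitted on the other. Inequality (6) holds on both with probability at least $1-2\delta$. Adding the two inequalities bounds the pooled estimator in the same way.

**Units outside the evaluation set.** Our loss averages over the units used in the second stage, as does the proof in [1]. Suppose $I$ is a uniformly random subset and Assumption 2 covers all rows of the network. At each net point, apply Chernoff's bound for sampling without replacement to $\|H_{i\cdot}\|_2^2\in[0,4B^2]$. With probability at least $1-\delta$, the whole-network loss of every $\Gamma\in\mathcal G$ is then at most $2\mathcal E(\Gamma)+CB^2x/n$.

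## Appendix E. Norm Bounds for the Clipped Instrument

**Lemma 8.** *Let $H$ be as in Section 4.2, with $h=\|H\|_F$ and $Q=\mathsf Q(H)$. For all vectors $y,z$,*

$$\|Q-H\|_F\le h/L,\qquad\|Q\|_{\rm op}\le8L,\tag{7}$$

$$|y^\top Qz|\le16L\sqrt\kappa\,h\,\|y\|_4\|z\|_4,\tag{8}$$

$$\|Q^\top y\|_2^2\le128L^2\sqrt\kappa\,h\,\|y\|_4^2,\qquad\|Qz\|_2^2\le128L^2\sqrt\kappa\,h\,\|z\|_4^2 .\tag{9}$$

*Proof.* Each row or column of $H$ has at most $k$ nonzero entries. The supports of two distinct rows, or two distinct columns, share at most $t$ indices. Types 3 and 4 therefore follow from the arguments for types 2 and 1 by transposition.

Fix type 1 or 2. Let $H_\ell$ be its level-$\ell$ part and $Q_\ell$ the clipped version. Let $I_\ell,J_\ell$ index the nonzero rows and columns of $H_\ell$. Then $Q_\ell$ is supported on $I_\ell\times J_\ell$ and has operator norm at most $L2^{-\ell}$. Summing over levels and types gives $\|Q\|_{\rm op}\le8L$.

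In type 1, $s_{ij}=\rho_i$, so the sets $I_\ell$ are disjoint. In type 2, $s_{ij}=\min(1,\sqrt t\gamma_j)$, so the sets $J_\ell$ are disjoint.

*Approximation error.* A matrix with absolute row and column sums at most one is a contraction on $\ell_2$ and on $\ell_4$. Since $L\ge1$, this gives $Q_0=H_0$.

For $\ell\ge1$, every nonzero entry of $G=H_\ell$ has $\rho_i^2\le4^{-\ell}$ and $t\gamma_j^2\le4^{-\ell}$. Applying Cauchy–Schwarz on the common support of two rows, the singular values of $G$ satisfy

$$\sum\sigma^4=\sum_{i,i'}\langle G_{i\cdot},G_{i'\cdot}\rangle^2\le\sum_i\|G_{i\cdot}\|_2^4+t\sum_j\|G_{\cdot j}\|_2^4\le2\cdot4^{-\ell}\|G\|_F^2 .$$

Since $(\sigma-w)_+\le\sigma^2/(4w)$ for $w>0$,

$$\|H_\ell-Q_\ell\|_F^2\le\|H_\ell\|_F^2/(8L^2).$$

Within a type, these errors have disjoint supports. Summing over the four types gives $\|Q-H\|_F\le2h/(\sqrt8L)$, which proves (7).

*Bilinear bound.* For the fixed type, define

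$$\mu_i=\sum_{\ell:\,i\in I_\ell}2^{-\ell},\qquad\nu_j=\sum_{\ell:\,j\in J_\ell}2^{-\ell}.$$

Each weight is at most four times the largest $s_{ij}$ of this type in its row or column.

- In type 1, $\mu_i\le4\rho_i$ and $\nu_j\le4\max_{i:\,j\in N_i}\rho_i$. Hence $\|\mu\|_2\le4h$ and $\|\nu\|_2\le4\sqrt k\,h$.
- In type 2, $s_{ij}\le\sqrt t\gamma_j\le\sqrt t\rho_i$. Hence $\|\mu\|_2,\|\nu\|_2\le4\sqrt t\,h$.

In both cases $\|\mu\|_2\|\nu\|_2\le16\kappa h^2$. Therefore

$$\sum_\ell2^{-\ell}\|y_{I_\ell}\|_2\|z_{J_\ell}\|_2\le\Big(\sum_i\mu_iy_i^2\Big)^{1/2}\Big(\sum_j\nu_jz_j^2\Big)^{1/2}\le4\sqrt\kappa\,h\,\|y\|_4\|z\|_4 .\tag{10}$$

Multiplying by $L$ and summing over types proves (8).

*One-sided bounds.* In types 1 and 2,

$$\Big\|\sum_\ell Q_\ell^\top y\Big\|_2^2\le L^2\Big(\sum_\ell2^{-\ell}\|y_{I_\ell}\|_2\Big)^2\le2L^2\sum_i\mu_iy_i^2\le8L^2\sqrt\kappa\,h\,\|y\|_4^2 .$$

In type 2, the same argument with $\nu$ bounds $\|\sum_\ell Q_\ell z\|_2^2$.

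In type 1, put $y=|H||z|$, with entrywise absolute values, so that $\|y\|_4\le\|z\|_4$. Clipping gives $\|Q_\ell z\|_2\le\|H_\ell z\|_2\le\|y_{I_\ell}\|_2$. Disjointness of the rows and (10) then give

$$\Big\|\sum_\ell Q_\ell z\Big\|_2^2=\sum_\ell\|Q_\ell z\|_2^2\le L\sum_\ell2^{-\ell}\|y_{I_\ell}\|_2\|z_{J_\ell}\|_2\le4L\sqrt\kappa\,h\,\|z\|_4^2 .$$

Adding four types multiplies the largest squared bound by at most 16. This proves (9). ∎

## Appendix F. Proof of the Clipped Estimation Bound (Theorem 3)

Constants here depend only on $B$ and $\lambda$. Choose $\Gamma^\circ\in\mathcal G_0$ nearest to $\Gamma^\star$ in the row-sum norm, so that $\|\Gamma^\circ-\Gamma^\star\|_F\le B$.

Fix $\Gamma\in\mathcal G_0$, and put

$$H=\Gamma-\Gamma^\circ,\qquad h=\|H\|_F,\qquad Q=2B\,\mathsf Q(H/(2B)),$$

$$\bar\Gamma=\tfrac12(\Gamma+\Gamma^\circ),\qquad G=\Gamma^\star-\bar\Gamma,\qquad a=m-\hat m-\bar\Gamma b .$$

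The row and column bounds give $\|G\|_{\rm op}\le2B$ and $\|a\|_4\le2Bn^{1/4}r$. By (1),

$$S(\Gamma^\circ,\Gamma)=a^\top Qb+\big\{(\epsilon+GR)^\top Qb+a^\top QR\big\}+(\epsilon+GR)^\top QR .$$

We bound the three terms, using $\xi=(\epsilon/B,R)$.

*Constant term.* By (8), $|a^\top Qb|\le Ch\sqrt{\kappa n}\,rr_e$.

*Linear term.* By (9), its coefficient vector in $\xi$ has squared norm at most

$$C\big(\|Qb\|_2^2+\|Q^\top a\|_2^2\big)\le Ch\sqrt{\kappa n}\,r^2 .$$

By (5), the term is at most $C(\Delta xh\sqrt{\kappa n}\,r^2)^{1/2}$, except with probability $e^{-x}$.

*Quadratic term.* Write $\Sigma=\operatorname{Cov}(T)$. By Assumption 4, the mean of this term is

$$\langle G\Sigma,Q\rangle=-\tfrac12\langle H\Sigma,H\rangle+\tfrac12\langle H\Sigma,H-Q\rangle+\langle(\Gamma^\star-\Gamma^\circ)\Sigma,Q\rangle .$$

Assumption 3 applies to each row of $H$. Together with (7) and $L=2B/\lambda$, it bounds the mean by

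$$-\frac\lambda2h^2+\frac{B}{2L}h^2+2B^2h=-\frac\lambda4h^2+2B^2h .$$

As a form in $\xi$, this term has a matrix with Frobenius norm at most $Ch$ and operator norm at most $C$, again by (7). Lemma 7 bounds its deviation from the mean by $C(\Delta\sqrt x\,h+\Delta^2x)$, except with probability $2e^{-x}$.

*Selection.* By a union bound, with probability at least $1-3e^{V-x}=1-\delta$, every $\Gamma\in\mathcal G_0$ satisfies

$$S(\Gamma^\circ,\Gamma)\le-\frac\lambda4h^2+C\Big\{\Delta\sqrt x\,h+\Delta^2x+h\sqrt{\kappa n}\,rr_e+(\Delta xh\sqrt{\kappa n}\,r^2)^{1/2}\Big\}.$$

If $\Gamma$ beats $\Gamma^\circ$, one of the four terms in braces is at least a constant times $h^2$. Solving each case for $h$ gives

$$\operatorname{rad}(\Gamma^\circ)^2\le C\big\{\Delta^2x+n\kappa r^2r_e^2+(\Delta x)^{2/3}(n\kappa r^4)^{1/3}\big\}.$$

Since $S$ is antisymmetric, one of $\tilde\Gamma,\Gamma^\circ$ beats the other. Hence

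$$\|\tilde\Gamma-\Gamma^\circ\|_F\le\max\{\operatorname{rad}(\tilde\Gamma),\operatorname{rad}(\Gamma^\circ)\}=\operatorname{rad}(\Gamma^\circ).$$

The triangle inequality proves the first bound. The second follows from $u^{2/3}v^{1/3}\le u+v$. ∎

## Appendix G. Proofs of the Lower Bounds

For Theorem 4, take $\hat m=0$, $\hat e=1/2$ and $\beta=0$. We construct three families, containing $2^V$, two and two matrices. Their union has at most $2^V+4\le e^V$ elements. They give lower bounds of order $gV/n$, $q\varepsilon_m^2\varepsilon_e^2$ and $\sqrt k\,\varepsilon_m^2\varepsilon_e^2$. The largest of these is at least one third of their sum.

The covariates record the labels used below and a distinct label for each unit. Thus every nuisance vector is a function of the covariates.

### G.1 The sampling term

Put $u=\lfloor n/(gV)\rfloor$ and $\tau=1/(4\sqrt u)$. Assign $u$ groups to each of $V$ labels. For $\omega\in\{\pm1\}^V$, units with label $v$ have direct effect $\omega_v\tau$, and all other effects vanish. A piecewise linear $\tilde W$ with $O(V)$ ReLU units realizes this family.

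Let treatments be independent fair coins. Independently for each group, draw a sign $\zeta$ whose mean is that group's direct effect, and set $Y_i=\zeta R_i$ for its members. The nuisance estimates are exact, and Assumptions 1–4 hold with $\Delta\le2g$.

Two laws that differ in one coordinate of $\omega$ have Kullback–Leibler divergence

$$u\tau\log\frac{1+\tau}{1-\tau}\le3u\tau^2=\frac3{16}.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Under uniform $\omega$, any estimator of a coordinate therefore errs with probability at least $1/4$. It follows that at least $V/8$ coordinates are wrong with probability at least $1/8$.

Estimate $\omega_v$ by the sign of the average estimated direct effect on label $v$. Each wrong sign contributes at least $gu\tau^2=g/16$ to the squared Frobenius error. Hence, for some $\omega$, $\mathcal E\ge gV/(128n)$ with probability at least $1/8$.

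### G.2 The nuisance terms

**Blocks.** We use pairs $(I_\ell,J_\ell)$, $1\le\ell\le M$. The sets $I_\ell$ are pairwise disjoint of size $u$, and the sets $J_\ell$ are pairwise disjoint of size $v$. We require

$$u\le v\le k,\qquad Mv\ge n/32,\qquad J_\ell\subseteq N_i\ \text{ for }i\in I_\ell .\tag{11}$$

The clique partition gives (11) with $I_\ell=J_\ell$ and $u=v=q$.

Every regular network of degree $d=k-1$ also gives (11) with $u=1$ and $v=\lceil d/4\rceil$. To see this, mark units independently with probability $1/(2d)$. For a marked unit $i$, let $v_i$ count the unmarked units whose only marked neighbor is $i$. Then

$$\mathbb E\sum_{i\text{ marked}}\Big(v_i-\frac d4\Big)=\frac n2\Big(1-\frac1{2d}\Big)^d-\frac n8\ge\frac n8 .$$

Since $v_i\le d$, some marking has at least $n/(8d)$ marked units with $v_i>d/4$. Retain them as centers, each with $\lceil d/4\rceil$ of its counted neighbors as leaves.

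Put $P=\sum_\ell\mathbf 1_{I_\ell}\mathbf 1_{J_\ell}^\top$. In both cases $\tau P$ has the form (2), with ReLU networks of constant size:

- For cliques with integer labels $c_i$, use $\tilde W=\tau$ and $W=\tau d\,(1-|c_i-c_j|)_+$.
- For stars, use $\tilde W=0$ and $W=\tau d\,(\mathbf 1\{i\text{ is a center}\}+\mathbf 1\{j\text{ is a leaf}\}-1)_+$.

**Two identical mixtures.** For a small absolute constant $c_0$, set

$$\sigma=c_0\varepsilon_e,\qquad\theta=\frac{\varepsilon_m}{\varepsilon_e}\Big(\frac vu\Big)^{1/4},\qquad\tau=2\theta\sigma^2 .$$

The restriction on $\varepsilon_m,\varepsilon_e$ gives

$$v\sigma^2\le\tfrac12,\qquad k\tau\le1,\qquad\max(\sigma,\theta\sigma)\le c_0(\log2n)^{-1/2}.\tag{12}$$

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Draw parameters $z_1,\dots,z_M$ independently from the density $f(z)\propto\phi_\sigma(z)\cosh^vz$.

Given these parameters, let treatments be independent, with $e_j=(1+\tanh z_\ell)/2$ on $J_\ell$ and $e_j=1/2$ elsewhere. Put $S_\ell=\sum_{j\in J_\ell}(2T_j-1)$. For $\omega\in\{\pm1\}$, define

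$$Y_i=\omega\theta(\sigma^2S_\ell-z_\ell)\qquad(i\in I_\ell),$$

and set all other outcomes to zero. For fixed $z$, this is model (1) with $\Gamma^\star=\omega\tau P$ and $\epsilon=0$.

The treatment likelihood on $J_\ell$ is $e^{z_\ell S_\ell}/(2\cosh z_\ell)^v$. Its denominator cancels the corresponding factor in $f$. Given $T$, the $z_\ell$ are therefore independent with laws $N(\sigma^2S_\ell,\sigma^2)$. So $Y$ is conditionally a centered Gaussian vector whose law does not depend on $\omega$. The two mixture laws of $(T,Y)$ coincide.

**Admissibility.** Since $1\le\cosh^vz\le e^{vz^2/2}$, (12) gives $f\le\sqrt2\,\phi_{\sqrt2\sigma}$. Thus

$$\mathbb Ez_\ell^4\le17\sigma^4,\qquad\Pr(|z_\ell|>y)\le3e^{-y^2/(4\sigma^2)}.$$

On block $\ell$ we have $|b_j|\le|z_\ell|$ and $|m_i|=\theta|v\sigma^2\tanh z_\ell-z_\ell|\le\theta|z_\ell|$. Because $Mv\le n$, the prior expectations satisfy

$$\mathbb Er_e^4\le17c_0^4\varepsilon_e^4,\qquad\mathbb Er_m^4\le17\frac{Mu}{n}\theta^4\sigma^4\le17c_0^4\varepsilon_m^4 .$$

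For small $c_0$, Markov's inequality, (12) and a union bound show that, with prior probability at least $3/4$,

$$r_m\le\varepsilon_m,\qquad r_e\le\varepsilon_e,\qquad\max_\ell\max(|z_\ell|,\theta|z_\ell|)\le1 .$$

On this event $e_j(1-e_j)\ge1/10$ and $|m_i|\le1$. Assumptions 1–4 then hold with $\Delta=1$.

**Separation.** Let $\omega$ be uniform. It is independent of the observed data under the mixture. With probability at least $1/2$, any estimator therefore has loss at least

$$\frac{\tau^2\|P\|_F^2}{n}=\frac{\tau^2Muv}{n}\ge\frac{c_0^4}{8}\sqrt{uv}\;\varepsilon_m^2\varepsilon_e^2 .$$

Discarding inadmissible parameters costs probability at most $1/4$. Hence some admissible law gives this loss with probability at least $1/4$. For cliques $\sqrt{uv}=q$, and for stars $\sqrt{uv}\ge\sqrt{k/8}$. This completes the proof of Theorem 4. ∎

### G.3 Proof of Proposition 5

Put $\bar A=A+\mathrm{Id}$ and $\mathcal G=\{\tau\bar A:|\tau|\le1/k\}$. Take independent fair treatments, $Y=0$, $\hat m_i=-r$ and $\hat e_j=1/2-r$. Then $\Gamma^\star=0$. The unconstrained least-squares coefficient is

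$$\frac{rk\sum_j\hat R_j}{\|\bar A\hat R\|_2^2}.$$

By Chebyshev's inequality, $\sum_j\hat R_j\ge nr/2$ with probability at least $1-1/(nr^2)\ge3/4$. Also

$$\mathbb E\|\bar A\hat R\|_2^2=n(k/4+k^2r^2)\le nk/2,$$

so the denominator is at most $2nk$ with probability at least $3/4$.

On both events the coefficient is at least $r^2/4$, and it remains so after projection onto $[-1/k,1/k]$. Since $\|\bar A\|_F^2=nk$, we obtain $\mathcal E(\hat\Gamma)\ge kr^4/16$ with probability at least $1/2$. ∎
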